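\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,bm,theorem,cite}

\newtheorem{Lemma}{Lemma}
\newtheorem{Claim}{Claim}
\theorembodyfont{\rmfamily}
\newtheorem{Remark}{Remark}

\newcommand{\A}{{\bf A}}
\newcommand{\B}{{\bf B}}
\newcommand{\C}{{\bf C}}
\newcommand{\D}{{\bf D}}
\newcommand{\G}{{\bf G}}
\newcommand{\M}{{\bf M}}
\newcommand{\vb}{{\bf b}}
\newcommand{\vc}{{\bf c}}
\newcommand{\vg}{{\bf g}}
\newcommand{\vx}{{\bf x}}
\newcommand{\vz}{{\bf z}}
\newcommand{\bPi}{{\bm \Pi}}
\newcommand{\bDelta}{{\bm \Delta}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Diag}{Diag}

\begin{document}

\title{A Simple Proof of Tensor Identifiability under Outlying Slabs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the identifiability of a low-rank three-way tensor some of whose slabs are arbitrarily corrupted.
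Fu, Huang, Ma, Sidiropoulos and Bro showed that, given a large enough majority of clean slabs, fitting as many slabs as possible recovers generic loading factors.
Their proof leaves the hard part to Kruskal's uniqueness theorem.
We prove their result at full strength and from first principles, using Sylvester's rank inequality and one double count in a two-dimensional space of slab mixtures.
The proof needs no induction, permutation lemma, eigendecomposition or case distinction.
A few more lines give Kruskal's theorem itself.
\end{abstract}

\section{Introduction}

\emph{Parallel factor analysis} (PARAFAC) writes a three-way tensor as a sum of $R$ rank-one terms.
Its use in signal processing and chemometrics rests on the fact that the tensor often determines these terms.
Such data are commonly acquired one matrix, or \emph{slab}, at a time, so a faulty measurement can spoil a whole slab.
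Fu \emph{et al.} \cite[Claim~1]{Fu2015} proved that the loading factors remain identifiable even when the spoiled slabs are unknown.
They observe that an optimal model must fit a certain number of clean slabs, and they apply Kruskal's theorem \cite{Kruskal1977} to those slabs.
Nearly all the work in a complete proof therefore lies in proving Kruskal's theorem.

That theorem has been proved several times.
The original argument, streamlined in \cite{Stegeman2007} and cut to about two pages by Landsberg \cite{Landsberg2009}, establishes a \emph{permutation lemma} by induction from hyperplanes down to points.
It applies the lemma to each of the three factors, and then shows separately that the three permutations agree.
The recent proof of Taveira Blomenhofer and Lovitz \cite{Blomenhofer2026} uses varieties of low-rank slab mixtures in place of that lemma, but also has a descent through dimensions and a final matching of permutations.
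Rhodes \cite{Rhodes2010} combines simultaneous diagonalization, projections in all three modes and induction on $R$.
Lovitz and Petrov \cite{Lovitz2023} derive a more general theorem from ear decompositions of matroids.
There are also proofs through decomposition algorithms \cite{Bhargava2026,Sivan2026}.

The work closest to ours is that of Domanov and De Lathauwer \cite{Domanov2014}.
Their second algorithm computes the slab mixtures of least rank, and extracts the columns of two factors together from suitable pairs of mixtures by generalized eigendecomposition.
Uniqueness is there imported from earlier results, which rest on the permutation lemma.

\bigskip
\noindent
\textbf{Contributions:}~We give a short, self-contained proof of the result of \cite{Fu2015}.
We examine a single plane of slab mixtures, chosen so as to cancel terms of the \emph{competing} model.
One count shows that so few true terms survive on this plane that their loading vectors in the other two modes are linearly independent.
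Intersecting column spaces, and row spaces, then matches a competing term with a true term in both modes at once.
This removes both the induction and the matching of permutations from the classical argument.

Several ingredients are borrowed.
The reduction to a few clean slabs is from \cite{Fu2015}.
The use of Sylvester's inequality is standard \cite{Kruskal1977,Stegeman2007,Landsberg2009}, and our count is a special case of one step of the induction in the permutation lemma.
Two-slab arguments go back to Harshman \cite{Harshman1972}, least-rank mixtures are used in \cite{Domanov2014,Blomenhofer2026}, and Rhodes \cite{Rhodes2010} cancels the same number of competing terms as we do.
What we add is the observation that this single step already yields uniqueness.

\medskip
\noindent
\emph{Notation}:
All matrices are real.
The $r$th columns of $\B$, $\C$ and $\G$ are $\vb_r$, $\vc_r$ and $\vg_r$, and likewise for barred matrices.
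Submatrices are written as in Matlab, e.g., $\A({\cal S},:)$, and $\D_i(\A)=\Diag(\A(i,:))$.
The number of nonzero entries of $\vz$ is $\|\vz\|_0$.
The Kruskal rank $k_{\B}$ of a matrix with $R$ columns is the largest $k\leq R$ such that any $k$ of its columns are linearly independent.

\section{Preliminaries on PARAFAC}

A PARAFAC model with $R$ terms consists of loading factors $\A\in\mathbb{R}^{I\times R}$, $\B\in\mathbb{R}^{J\times R}$ and $\C\in\mathbb{R}^{K\times R}$.
It represents the tensor with horizontal slabs
\[
\B\D_i(\A)\C^T=\sum_{r=1}^R \A(i,r)\,\vb_r\vc_r^T,\qquad i=1,\ldots,I.
\]
These slabs do not change when the factors are replaced by $\A\bPi\bDelta_a$, $\B\bPi\bDelta_b$ and $\C\bPi\bDelta_c$.
Here and below, $\bPi$ stands for a permutation matrix, $\bDelta_b$ and $\bDelta_c$ for nonsingular diagonal matrices, and $\bDelta_a=(\bDelta_b\bDelta_c)^{-1}$.

We use two elementary facts.
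First, the zeros of a nonzero real polynomial form a set of Lebesgue measure zero.
Second, if ${\bf P}$ has $w$ columns and ${\bf Q}$ has $w$ rows, then
\begin{equation}\label{eq:sylvester}
\rank({\bf P}{\bf Q})\geq \rank({\bf P})+\rank({\bf Q})-w .
\end{equation}
This is Sylvester's inequality; it holds because the null space of ${\bf P}$ has dimension $w-\rank({\bf P})$.

\section{A Closer Look at a Small Example}

The following picture may help in reading the proof.
Take generic factors with $R=4$, $J=3$ and $K=4$, and let a competing model $(\bar\A,\bar\B,\bar\C)$ fit three of the slabs.
For $t=1,2,3$, mix these slabs so as to cancel the competing terms $t$ and $4$.
Each mixture has rank at most two, which forces it to involve just two true terms.
The count below shows that these three pairs form a triangle, say $\{q,r\}$, $\{p,r\}$ and $\{p,q\}$.
The first competing term occurs in the last two mixtures, so
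\[
\bar\vb_1\in\spn\{\vb_p,\vb_r\}\cap\spn\{\vb_p,\vb_q\}=\spn\{\vb_p\}.
\]
The row spaces give $\bar\vc_1\in\spn\{\vc_p\}$, with the same $p$.
In general, the edges of the triangle become the facets of a simplex.

\section{Problem Formulation}

The setting is that of \cite{Fu2015}.
Split $\{1,\ldots,I\}$ into an unknown set ${\cal N}$ of outlying indices and its complement ${\cal N}_c$.
We observe $J\times K$ slabs ${\bf X}_1,\ldots,{\bf X}_I$, where
\[
{\bf X}_i=\B\D_i(\A)\C^T\quad\text{for } i\in{\cal N}_c,
\]
and ${\bf X}_i$ is arbitrary for $i\in{\cal N}$.
Among all models with $R$ terms, we seek one that misses the fewest slabs:
\begin{equation}\label{eq:L0}
\min_{\bar\A,\bar\B,\bar\C}~\left|\left\{i:~{\bf X}_i\neq\bar\B\D_i(\bar\A)\bar\C^T\right\}\right|.
\end{equation}
The cost takes finitely many values, so the minimum is attained.

\begin{Claim}[Fu et al.\ \cite{Fu2015}]\label{claim:main}
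Let each of $\A$, $\B$ and $\C$ have an absolutely continuous distribution, and set
\[
c:=2R+2-\min\{J,R\}-\min\{K,R\}.
\]
If $c\leq\min\{|{\cal N}_c|,R\}$ and $|{\cal N}_c|\geq (I+c)/2$, then almost surely every minimizer $(\A^\star,\B^\star,\C^\star)$ of Problem~\eqref{eq:L0} has the form
\[
\A^\star({\cal N}_c,:)=\A({\cal N}_c,:)\bPi\bDelta_a,\qquad
\B^\star=\B\bPi\bDelta_b,\qquad
\C^\star=\C\bPi\bDelta_c .
\]
\end{Claim}

The next section shows that $c$ clean slabs determine $\B$ and $\C$.
Appendix~A completes the proof of Claim~\ref{claim:main} by checking that a minimizer fits that many.

\section{Basic Uniqueness Argument}\label{sec:basic}

In this section $\B$ and $\C$ are fixed matrices with $c:=2R+2-k_{\B}-k_{\C}\leq R$. Put
\[
m:=R-c+2=k_{\B}+k_{\C}-R .
\]
Since $k_{\B},k_{\C},c\leq R$, we have $c\geq 2$ and $2\leq m\leq\min\{k_{\B},k_{\C}\}$.

\begin{Lemma}\label{lem:rank}
Every $\vz\in\mathbb{R}^R$ satisfies $\rank(\B\Diag(\vz)\C^T)\geq\min\{\|\vz\|_0,m\}$.
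In particular, the $R$ matrices $\vb_r\vc_r^T$ are linearly independent.
\end{Lemma}

\emph{Proof}:
Keep only the $w=\|\vz\|_0$ columns of $\B$ and $\C$ with $z_r\neq0$.
By \eqref{eq:sylvester}, the rank is at least
\[
\min\{w,k_{\B}\}+\min\{w,k_{\C}\}-w=\min\{w,\,k_{\B},\,k_{\C},\,k_{\B}+k_{\C}-w\},
\]
and the last three entries are at least $m$.
\hfill$\square$

\begin{Lemma}\label{lem:plane}
Let $\G\in\mathbb{R}^{c\times R}$ have $k_{\G}=c$.
Let $\bar\G,\bar\B,\bar\C$ be any matrices of the same sizes as $\G,\B,\C$ such that $\B\D_i(\G)\C^T=\bar\B\D_i(\bar\G)\bar\C^T$ for $i=1,\ldots,c$.
Then $\bar\B=\B\bPi\bDelta_b$ and $\bar\C=\C\bPi\bDelta_c$ for some $\bPi,\bDelta_b,\bDelta_c$.
\end{Lemma}

\emph{Proof}:
Mixing the slabs with weights $\vx\in\mathbb{R}^c$ gives
\begin{equation}\label{eq:mix}
\M(\vx):=\sum_{r=1}^R(\vx^T\vg_r)\,\vb_r\vc_r^T=\sum_{s=1}^R(\vx^T\bar\vg_s)\,\bar\vb_s\bar\vc_s^T .
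\end{equation}
As $k_{\G}=c$, a subspace of dimension $d<c$ contains at most $d$ of the $\vg_r$.
So for $\vx\neq{\bf 0}$ the first sum has at least $R-(c-1)=m-1$ nonzero coefficients, and $\rank\M(\vx)\geq m-1$ by Lemma~\ref{lem:rank}.

\smallskip
\emph{Step 1: cancel competing terms.}
Choose a two-dimensional subspace ${\cal L}\subseteq\mathbb{R}^c$ orthogonal to the $c-2$ vectors $\bar\vg_{m+1},\ldots,\bar\vg_R$.
For $t=1,\ldots,m$, choose a nonzero $\vx_t\in{\cal L}$ orthogonal to $\bar\vg_t$, and let ${\cal T}_t=\{r:\vx_t^T\vg_r\neq0\}$.
Then
\begin{equation}\label{eq:short}
\M(\vx_t)=\sum_{r\in{\cal T}_t}(\vx_t^T\vg_r)\,\vb_r\vc_r^T=\sum_{s\leq m,\ s\neq t}(\vx_t^T\bar\vg_s)\,\bar\vb_s\bar\vc_s^T .
\end{equation}
The last sum has only $m-1$ terms, so its rank is exactly $m-1$. This has three consequences.
\begin{itemize}
\item[(a)] $|{\cal T}_t|=m-1$, by Lemma~\ref{lem:rank}.
\item[(b)] Any two of $\vx_1,\ldots,\vx_m$ span ${\cal L}$. Indeed, no coefficient of the last sum vanishes, so $\vx_t^T\bar\vg_s\neq0=\vx_s^T\bar\vg_s$ for distinct $s,t\leq m$.
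\item[(c)] For $t\geq2$, we have $\bar\vb_1\in\spn\{\vb_r:r\in{\cal T}_t\}$ and $\bar\vc_1\in\spn\{\vc_r:r\in{\cal T}_t\}$. Indeed, the $m-1$ vectors $\bar\vb_s$ in \eqref{eq:short} must be a basis of the column space of $\M(\vx_t)$, and the $\bar\vc_s$ a basis of its row space.
\end{itemize}

\emph{Step 2: count true terms.}
The set ${\cal U}=\{r:\vg_r\notin{\cal L}^\perp\}$ contains every ${\cal T}_t$.
Since $\dim{\cal L}^\perp=c-2$, we have $|{\cal U}|\geq R-(c-2)=m$.
By (b), each index in ${\cal U}$ is missing from at most one ${\cal T}_t$, so by (a)
\[
|{\cal U}|\,(m-1)\leq\sum_{t=1}^m|{\cal T}_t|=m(m-1).
\]
Hence $|{\cal U}|=m$.
Each ${\cal T}_t$ thus omits one index of ${\cal U}$, a different one for each $t$, and ${\cal T}_2\cap\cdots\cap{\cal T}_m$ consists of a single index $p$.

\smallskip
\emph{Step 3: intersect.}
The vectors $\vb_r$, $r\in{\cal U}$, are linearly independent because $m\leq k_{\B}$.
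By (c), the unique expansion of $\bar\vb_1$ in these vectors is supported in each of ${\cal T}_2,\ldots,{\cal T}_m$.
So $\bar\vb_1$ is a multiple of $\vb_p$, and in the same way $\bar\vc_1$ is a multiple of $\vc_p$.

Any competing term could have been listed first.
Thus, for every $s$, there are an index $\pi(s)$ and scalars $\beta_s,\gamma_s$ with $\bar\vb_s=\beta_s\vb_{\pi(s)}$ and $\bar\vc_s=\gamma_s\vc_{\pi(s)}$.
Comparing coefficients of the independent matrices $\vb_r\vc_r^T$ in \eqref{eq:mix} gives
\[
\vg_r=\sum_{s:\,\pi(s)=r}\beta_s\gamma_s\,\bar\vg_s,\qquad r=1,\ldots,R.
\]
No $\vg_r$ is zero, so $\pi$ is onto, hence a permutation, and every $\beta_s\gamma_s$ is nonzero.
\hfill$\square$

\section{Extension: Kruskal's Theorem}

Lemma~\ref{lem:plane} treats exactly $c$ slabs, which is all that Claim~\ref{claim:main} requires.
Compressing a tensor to $c$ generic slab mixtures, a device also used in \cite[Theorem~1.7]{Domanov2014}, yields the deterministic uniqueness theorem as a by-product.

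\begin{Claim}[Kruskal \cite{Kruskal1977}]\label{claim:kruskal}
If $k_{\A}+k_{\B}+k_{\C}\geq2R+2$, then every model with $R$ terms and the same slabs as $(\A,\B,\C)$ has the form $(\A\bPi\bDelta_a,\B\bPi\bDelta_b,\C\bPi\bDelta_c)$.
\end{Claim}

The deduction is given in Appendix~B. It is not used in the proof of Claim~\ref{claim:main}.

\section{Conclusion}

We have proved the identifiability result of \cite{Fu2015} under its original hypotheses, without appeal to any tensor uniqueness theorem.
One plane of slab mixtures identifies one competing term in two modes at once, and linear independence does the rest.
The same argument proves Kruskal's theorem for real three-way tensors.

\appendix
\section*{Appendix}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Claim~\ref{claim:main}}

Every minor of $\A$, $\B$ or $\C$ is a nonzero polynomial in the entries, so almost surely none of them vanishes.
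Fix such factors.
Then $k_{\B}=\min\{J,R\}$ and $k_{\C}=\min\{K,R\}$, so $c$ has the same value as in Section~\ref{sec:basic}.

Let ${\cal F}$ index the slabs that a minimizer $(\A^\star,\B^\star,\C^\star)$ fits exactly.
The true model fits all clean slabs, so $|{\cal F}|\geq|{\cal N}_c|$ and
\[
|{\cal F}\cap{\cal N}_c|\geq2|{\cal N}_c|-I\geq c .
\]
Pick ${\cal S}\subseteq{\cal F}\cap{\cal N}_c$ with $|{\cal S}|=c$.
The matrix $\G=\A({\cal S},:)$ has $k_{\G}=c$, and Lemma~\ref{lem:plane} with $\bar\G=\A^\star({\cal S},:)$ gives $\B^\star=\B\bPi\bDelta_b$ and $\C^\star=\C\bPi\bDelta_c$.

Now let $i\in{\cal N}_c$.
Since the $\vb_r\vc_r^T$ are independent, slab $i$ is fitted if and only if $\A^\star(i,:)=\A(i,:)\bPi\bDelta_a$.
This row of $\A^\star$ affects no other slab, so optimality forces the equality.
\hfill$\square$

\begin{Remark}
The null set excluded above depends only on $(\A,\B,\C)$.
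The positions and values of the outlying slabs may therefore be chosen with full knowledge of the factors.
\end{Remark}

\subsection{Proof of Claim~\ref{claim:kruskal}}

Let $(\bar\A,\bar\B,\bar\C)$ be such a model.
Here $c=2R+2-k_{\B}-k_{\C}\leq k_{\A}\leq R$.
For each set ${\cal T}$ of $c$ indices, $\A(:,{\cal T})$ has a left inverse, so $\det({\bf W}\A(:,{\cal T}))$ is a nonzero polynomial in ${\bf W}\in\mathbb{R}^{c\times I}$.
Choose ${\bf W}$ at which none of these polynomials vanishes.
Lemma~\ref{lem:plane} with $\G={\bf W}\A$ and $\bar\G={\bf W}\bar\A$ gives $\bar\B=\B\bPi\bDelta_b$ and $\bar\C=\C\bPi\bDelta_c$.
The independence of the $\vb_r\vc_r^T$ then gives $\bar\A=\A\bPi\bDelta_a$.
\hfill$\square$

\end{document}
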